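# A short proof of the central limit theorem behind Wald inference on varying coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the general central limit theorem on which Gupta, Qu, Srisuma and Zhang (2025) base their tests on varying coefficients. The proof writes the Laplace transform of an idempotent quadratic form as a Gaussian average of a product of scalar characteristic functions, and expands each factor once. It needs three moments instead of eight, and a rank $J=o(n^{2/5})$ instead of $J=o(n^{1/3})$. We then derive the null distribution, consistency and local power of their four Wald statistics in one argument. This second step requires conditions on the first stage and the variance estimate that are not in the source, and we show by example that neither can simply be omitted.

## 1 Introduction

This paper gives an elementary proof that a quadratic form in independent variables, built on a projection matrix of growing rank, is asymptotically normal. Such forms arise when a hypothesis about an unknown function is tested through a growing number of series coefficients, see e.g. Hong and White (1995). Gupta, Qu, Srisuma and Zhang (2025), henceforth GQSZ, take this approach to varying coefficients in spatial autoregressive (SAR) models. All four of their tests rest on one general central limit theorem, their Theorem A.1, which is our main subject.

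Results of this type are usually proved in one of three ways. The first is a martingale central limit theorem, as in de Jong (1987) and Kelejian and Prucha (2001). GQSZ follow this route, and most of their proof bounds the multiple sums that appear in the conditional variance. The second is Lindeberg replacement, see e.g. Rotar' (1973), Xu, Zhang and Wu (2014) and Pouzo (2015). This is the shortest earlier route that we know. It introduces smooth test functions and a chain of $n$ hybrid vectors, bounds the remainder of a composite function at each link, and ends with a separate limit theorem for the Gaussian case. The third is a Berry–Esseen bound for Euclidean balls, such as that of Naumov, Samsonov, Spokoiny and Ulyanov (2026). These bounds give much more and are much harder to prove.

Our proof instead follows the textbook proof of Lyapunov's theorem for sums. If $Z\sim N(0,\theta\mathscr A)$ is independent of $v$, then
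$$
e^{-\theta v'\mathscr Av/2}=\mathrm E\big(e^{\mathrm i v'Z}\mid v\big).
$$
The exponent on the right is linear in $v$, so the expectation over $v$ factorizes. One scalar Taylor expansion and one use of Markov's inequality then give the limit of the Laplace transform. There are no martingales or hybrid vectors, the diagonal is not treated separately, and no moment of the quadratic form is computed.

The identity is classical and is often named after Hubbard and Stratonovich. Hsu, Kakade and Zhang (2012) use its real version to bound tails. The closest earlier work is Spokoiny (2023), who obtains deviation inequalities for squared norms by splitting such Gaussian averages at a ball and applying a Laplace approximation inside it. For the lower tail he uses characteristic functions. We use the same identity and the same kind of split. Our contribution is to observe that for a projection the approximation inside the ball takes one line, and that this alone yields the limit law. That a one-sided transform suffices for weak convergence is known from Mukherjea, Rao and Suen (2006).

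Section 2 states the central limit theorem. Section 3 applies it to the Wald statistics, and Section 4 treats variance estimation under error spatial dependence. Section 5 gives two counterexamples and Section 6 concludes. Appendix A contains the entire proof of the central limit theorem and can be read directly after Section 2. Appendix B contains the other proofs.

## 2 Idempotent quadratic forms

All quantities may depend on $n$, and $C$ denotes a generic constant that does not. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm.

**Assumption 2.1.** The elements of $v=(v_1,\ldots,v_n)'$ are independent, with $\mathrm Ev_j=0$, $\mathrm Ev_j^2=1$ and $\mathrm E|v_j|^3\le C$.

**Assumption 2.2.** The $n\times n$ matrix $\mathscr A=(a_{ij})$ is symmetric and idempotent, has nonrandom rank $J$, and is independent of $v$.

Independence of $\mathscr A$ and $v$ is implicit in GQSZ, whose proof treats the $a_{ij}$ as constants when taking expectations. Write $h=\max_ja_{jj}$ for the largest leverage.

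**Theorem 2.1.** Under Assumptions 2.1 and 2.2, if $J\to\infty$ and $J^{3/2}h=o_p(1)$, then
$$
T=\frac{v'\mathscr Av-J}{\sqrt{2J}}\overset d\longrightarrow N(0,1).\tag{2.1}
$$

**Corollary 2.1.** Let Assumptions 2.1 and 2.2 hold with $\mathscr A=B'\mathscr SB$, where $\max_j\sum_i|b_{ij}|\le C$ and $\max_{i,j}|s_{ij}|=O_p(J/n)$. If $J^{-1}+J^{5/2}/n\to0$, then (2.1) holds.

Corollary 2.1 contains Theorem A.1 of GQSZ in full. That theorem also assumes identical distributions, eight moments, $J^3/n\to0$, bounded row sums of $B$, a bound on $\sum_is_{ij}^2$ and an eigenvalue condition on $\mathscr S$. We use none of these. We do not claim an optimal rate: with four moments, the bound of Naumov et al. (2026) shows that $h\to0$ is enough.

## 3 Wald tests in spatial autoregressions

### 3.1 Test statistic

After series approximation, each model in GQSZ has the form
$$
y=L\xi+r+\epsilon,\qquad\epsilon=Bv.\tag{3.1}
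$$
The $n\times d_\xi$ matrix $L$ collects spatial lags, covariates and series terms, and $r$ is the approximation error. The null is $H_0:\vartheta=0$, where $\vartheta=R\xi$ and $R$ selects $d$ coordinates.

Let $K$ be an $n\times p$ instrument matrix with rows $k_i'$ and $p\ge d_\xi$. Let $\hat\xi$ be the two-stage least squares estimate and $\hat\vartheta=R\hat\xi$. Define $\Sigma=BB'$ and
$$
\Omega=\frac{K'K}n,\qquad\hat\Gamma=\frac{K'L}n,\qquad\Xi=\frac{K'\Sigma K}n,\qquad\hat H=R(\hat\Gamma'\Omega^{-1}\hat\Gamma)^{-1}\hat\Gamma'\Omega^{-1}.
$$
Given a symmetric estimate $\hat\Xi$ of $\Xi$, the statistic is
$$
\mathbb W=\frac{n\hat\vartheta'\hat D^{-1}\hat\vartheta-d}{\sqrt{2d}},\qquad\hat D=\hat H\hat\Xi\hat H'.\tag{3.2}
$$
The baseline statistic $\mathbb W_1$ of GQSZ has $B=I_n$ and $\hat\Xi=\Xi=\Omega$. Their $\mathbb W_2$, $\mathbb W_3$ and $\mathbb W_4$ use the estimate in Section 4, and differ only in $L$, $K$ and $R$.

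GQSZ print an extra factor $n^{-1}$ in $\hat D$, and scale $L'KK'L$ by $n^{-1}$ rather than $n^{-2}$. We read both as misprints.

### 3.2 Asymptotic properties

Following GQSZ, we say that a positive semi-definite matrix has *Property G* if its largest eigenvalue and the reciprocal of its smallest are $O_p(1)$.

**Assumption 3.1.** $\|r\|=o_p(1)$. The matrix $B$ is nonrandom, with bounded absolute row and column sums. The matrices $\Sigma$, $\Omega$ and $\hat\Gamma'\hat\Gamma$ have Property G.

**Assumption 3.2.** There is a $\sigma$-field $\mathcal F$, independent of $v$, such that:

(a) $K$ is $\mathcal F$-measurable and $\max_i\|k_i\|^2=O_p(p)$;

(b) $\|\hat\Gamma-\Gamma\|=O_p(p/\sqrt n)$ for some $\mathcal F$-measurable $\Gamma$.

Assumption 3.1 follows from the hypotheses of GQSZ. So does Assumption 3.2(a) when the instruments are nonrandom. For random instruments they use it without listing it, in the proof of their Theorem 5.2.

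Assumption 3.2(b) is an addition. It holds whenever the conditional covariance matrices $V_j$ of the columns of $L$, given $\mathcal F$, satisfy $\|V_j\|\le C$. Indeed, with $\Gamma=\mathrm E(\hat\Gamma\mid\mathcal F)$,
$$
\mathrm E\big(\|\hat\Gamma-\Gamma\|_F^2\mid\mathcal F\big)=n^{-2}\sum_j\operatorname{tr}(K'V_jK)=O_p(p^2/n).
$$
Consider the baseline SAR model with $\mathcal F$-measurable covariates. The only nonzero $V_j$ belong to the spatial lags $W_jy$ and equal $W_jS^{-1}\Sigma(W_jS^{-1})'$, where $S=I_n-\sum_j\lambda_jW_j$. These are bounded under Assumption 2.5 of GQSZ, so (b) is automatic. With endogenous covariates some such condition is needed, as Section 5.1 shows.

Let $H_\ell$ denote local alternatives $\vartheta=c\nu$, where $\nu$ is a nonrandom unit vector and the scalar $c$, possibly random, satisfies $n\vartheta'\hat D^{-1}\vartheta/\sqrt d\overset p\to1$. These include the local alternatives of GQSZ, for which the ratio equals one.

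**Theorem 3.1.** Let Assumptions 2.1, 3.1 and 3.2 hold, with $d^{-1}+p^3/n\to0$ and
$$
\|\hat\Xi-\Xi\|=o_p(d^{-1/2}).\tag{3.3}
$$

(i) Under $H_0$, $\mathbb W\overset d\to N(0,1)$.

(ii) If $\vartheta$ is nonrandom and $n\|\vartheta\|^2/d\to\infty$, then $P(\mathbb W>C_n)\to1$ for every sequence $C_n=o(n\|\vartheta\|^2/\sqrt d)$. In particular the test is consistent. For this part, $o_p(1)$ suffices in (3.3).

(iii) Under $H_\ell$, $\mathbb W\overset d\to N(2^{-1/2},1)$.

For $\mathbb W_1$ the left side of (3.3) is zero. Subject to Assumption 3.2, we therefore recover all three parts of Theorem 2.2 of GQSZ, at their rate and with three moments.

## 4 Error spatial dependence

When $\Sigma$ is unknown, GQSZ use the estimate of Kelejian and Prucha (2007),
$$
\hat\Xi=\frac1n\sum_{i,j}\kappa_{ij}\hat u_i\hat u_jk_ik_j',\qquad\hat u=y-L\hat\xi,
$$
with kernel weights $\kappa_{ij}$. Let $\bar\Xi$ be the same sum with the entries $\sigma_{ij}$ of $\Sigma$ in place of $\hat u_i\hat u_j$.

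**Assumption 4.1.** $\mathrm Ev_j^4\le C$. The weights $\kappa_{ij}=\kappa_{ji}\in[-1,1]$ are $\mathcal F$-measurable, and at most $\ell\ge1$ of them are nonzero for each $i$. Either $\|L\|^2=O_p(n)$, or the rows $l_i'$ of $L$ satisfy $\max_i\|l_i\|^2=O_p(p)$.

**Lemma 4.1.** Under Assumptions 2.1, 3.1, 3.2(a) and 4.1, with $p^2/n\to0$,
$$
\|\hat\Xi-\bar\Xi\|=O_p\Big(\frac{\ell p}{\sqrt n}\Big),\qquad\|\bar\Xi-\Xi\|\le\|\Omega\|\max_i\sum_j|\sigma_{ij}|\,|1-\kappa_{ij}|.
$$

Let $\omega$ be the bandwidth for the first distance measure of GQSZ. Their Assumption 3.3 gives $|1-\mathscr K(x)|\le C|x|$ for the kernel $\mathscr K$, so by their Assumption 3.4(b)–(c) the second bound is $O_p(1/\omega)$. Their rate conditions imply $\ell p/\sqrt n=o_p(1)$. Hence part (ii) of Theorem 3.1 holds for $\mathbb W_2$, $\mathbb W_3$ and $\mathbb W_4$ at their rates. Parts (i) and (iii) hold if also
$$
\sqrt d\,\big(\omega^{-1}+\ell p/\sqrt n\big)=o_p(1).\tag{4.1}
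$$
GQSZ do not impose (4.1). Section 5.2 shows that its first term cannot be dropped. We do not claim that the second is necessary.

## 5 Two counterexamples

These examples concern the Wald theorems of GQSZ and do not affect their Theorem A.1. Both are varying coefficient regressions without spatial lags, which GQSZ include as a special case of their theory.

Take $v\sim N(0,I_n)$, $\xi=0$, $r=0$, $d=\lfloor\log n\rfloor$ and $z_i=i/n$. Let $f_k$ have elements $\sqrt2\cos(2\pi kz_i)$, so that $f_k'f_l=n\mathbf 1(k=l)$ for $1\le k,l<n/2$. We test the coefficients on $\Psi=[f_1,\ldots,f_d]$.

### 5.1 Unrestricted endogeneity

Let $B=I_n$, $F=[f_{d+1},\ldots,f_{2d}]$ and $K=[\Psi,F]$. Put $\zeta_1=\Psi'v/\sqrt n$ and $\zeta_2=F'v/\sqrt n$, and take $L=[x,\Psi]$ with
$$
x=f_1+F\zeta_2/\|\zeta_2\|.
$$
Then $\mathrm Ex_i^2\le4$, $\Omega=I$, and the eigenvalues of $\hat\Gamma'\hat\Gamma$ are $1$ and $(3\pm\sqrt5)/2$. Thus Assumptions 2.1–2.5 of GQSZ hold.

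The columns of $L$ lie in the span of $K$, so $\hat\xi$ is the least squares estimate. Writing $P_L$ and $P_x$ for the projections on $L$ and $x$, and $\zeta_{11}$ for the first element of $\zeta_1$,
$$
n\hat\vartheta'\hat D^{-1}\hat\vartheta=v'(P_L-P_x)v=\|\zeta_1\|^2+\|\zeta_2\|^2-\tfrac12(\zeta_{11}+\|\zeta_2\|)^2=\big(\tfrac32+o_p(1)\big)d.
$$
Hence $\mathbb W_1\overset p\to\infty$ under the null.

### 5.2 Slowly growing bandwidth

Let $L=K=\Psi$ and $\epsilon_i=v_i+v_{i-1}/2$, with indices modulo $n$. Use circular distance, the kernel $(1-|x|)_+$ and the bandwidth $\omega=d^{1/4}$. The conditions of GQSZ for $\mathbb W_2$ hold, with $q=8$ and $\eta=1/4$ in their notation.

The matrices $\Xi$ and $\bar\Xi$ are diagonal, with $k$-th entries $\frac54+\cos(2\pi k/n)$ and $\frac54+(1-\omega^{-1})\cos(2\pi k/n)$ respectively. Put $\rho=1-4/(9\omega)$. By Lemma 4.1, the estimate $\hat\Xi/\rho$ satisfies (3.3). Theorem 3.1(i) shows that the statistic $\mathbb W^*$ built from it is asymptotically standard normal. But
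$$
\rho\,\mathbb W_2=\mathbb W^*+(1-\rho)\sqrt{d/2},
$$
and the last term has order $d^{1/4}$. Hence $\mathbb W_2\overset p\to\infty$ under the null.

## 6 Conclusion

The general central limit theorem of GQSZ follows from a Gaussian integral and the second-order expansion of a characteristic function. Spatial dependence enters only through the largest leverage. Passing from that theorem to feasible Wald tests is a perturbation argument, which needs a stable first stage and a rate for the variance estimate.

## References

Curtiss, J. H. (1942). A note on the theory of moment generating functions. *Annals of Mathematical Statistics* 13, 430–433.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probability Theory and Related Fields* 75, 261–277.

Gupta, A., X. Qu, S. Srisuma, and J. Zhang (2025). Wald inference on varying coefficients. arXiv:2502.03084. Numbering follows the version of January 2026.

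Hong, Y. and H. White (1995). Consistent specification testing via nonparametric series regression. *Econometrica* 63, 1133–1159.

Hsu, D., S. M. Kakade, and T. Zhang (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability* 17, no. 52.

Kelejian, H. H. and I. R. Prucha (2001). On the asymptotic distribution of the Moran I test statistic with applications. *Journal of Econometrics* 104, 219–257.

Kelejian, H. H. and I. R. Prucha (2007). HAC estimation in a spatial framework. *Journal of Econometrics* 140, 131–154.

Mukherjea, A., M. Rao, and S. Suen (2006). A note on moment generating functions. *Statistics & Probability Letters* 76, 1185–1189.

Naumov, A., S. Samsonov, V. Spokoiny, and V. Ulyanov (2026). Effective-dimension bounds in the central limit theorem for Euclidean balls. arXiv:2610.12722.

Pouzo, D. (2015). Bootstrap consistency for quadratic forms of sample averages with increasing dimension. *Electronic Journal of Statistics* 9. arXiv:1411.2701.

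Rotar', V. I. (1973). Some limit theorems for polynomials of second degree. *Theory of Probability and Its Applications* 18, 499–507.

Spokoiny, V. (2023). Concentration of a high dimensional sub-gaussian vector. arXiv:2305.07885.

Xu, M., D. Zhang, and W. B. Wu (2014). $L^2$ asymptotics for high-dimensional data. arXiv:1405.7244.

## Appendix A. General Central Limit Theorem

We use the standard continuity theorem of Curtiss (1942): if the moment generating functions of a sequence of laws are finite on an open interval around zero and converge there to that of a law $\mu$, then the sequence converges weakly to $\mu$. Its one-sided form below is a special case of Mukherjea et al. (2006). We include the reduction for completeness.

**Lemma A.1.** If each $T_n$ is bounded below and $\mathrm Ee^{-tT_n}\to e^{t^2/2}$ for every $t>0$, then $T_n\overset d\to N(0,1)$.

*Proof.* The laws $\mu_n(dx)=e^{-x}P(T_n\in dx)/\mathrm Ee^{-T_n}$ have moment generating functions tending to $e^{-s+s^2/2}$ for $|s|<1$. Hence $\mu_n$ converges weakly to $N(-1,1)$. For continuous $f$ with compact support,
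$$
\mathrm Ef(T_n)=\mathrm Ee^{-T_n}\int f(x)e^x\mu_n(dx)\longrightarrow\int f(x)\frac{e^{-x^2/2}}{\sqrt{2\pi}}\,dx.\qquad\blacksquare
$$

*Proof of Theorem 2.1.* First let $\mathscr A$ be nonrandom. Fix $t>0$, put $\theta=t\sqrt{2/J}$, and take $Z\sim N(0,\theta\mathscr A)$ independent of $v$. Let $\phi_j$ be the characteristic function of $v_j$. Computing $\mathrm Ee^{\mathrm iv'Z}$ by conditioning on $v$, and again by conditioning on $Z$, gives
$$
\mathrm Ee^{-\theta v'\mathscr Av/2}=\mathrm E\prod_{j=1}^n\phi_j(Z_j).\tag{A.1}
$$

Since $\|Z\|^2/\theta\sim\chi^2_J$, Markov's inequality shows that the event $\mathcal G=\{\|Z\|^2\le4\theta J\}$ satisfies
$$
P(\mathcal G^c)\le e^{-J}\,\mathrm Ee^{\chi_J^2/4}=e^{-J}2^{J/2}\le e^{-J/2}.
$$
Also $Z=\mathscr AZ$, and the $j$-th row of $\mathscr A$ has squared norm $a_{jj}$, so $|Z_j|\le\sqrt h\,\|Z\|$. Therefore, on $\mathcal G$,
$$
\sum_j|Z_j|^3\le\sqrt h\,\|Z\|^3\le\varepsilon,\qquad\text{where }\varepsilon=\sqrt h\,(4\theta J)^{3/2}=O\big((J^{3/2}h)^{1/2}\big)\to0.
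$$

Taylor's theorem gives $|\phi_j(x)-1+x^2/2|\le C|x|^3$, and hence $|e^{x^2/2}\phi_j(x)-1|\le C|x|^3$ for $|x|\le1$. Once $\varepsilon\le1$, the inequality $|\prod(1+z_j)-1|\le e^{\sum|z_j|}-1$ yields
$$
\Big|\prod_j\phi_j(Z_j)-e^{-\|Z\|^2/2}\Big|\le(e^{C\varepsilon}-1)\,e^{-\|Z\|^2/2}\qquad\text{on }\mathcal G.
$$
Off $\mathcal G$ the left side is at most $2$. Take expectations and use $\mathrm Ee^{-\|Z\|^2/2}=(1+\theta)^{-J/2}$. Then (A.1) becomes
$$
\mathrm Ee^{-\theta v'\mathscr Av/2}=(1+o(1))(1+\theta)^{-J/2}+O(e^{-J/2}).
$$
Multiply by $e^{\theta J/2}=e^{t\sqrt{J/2}}$ to obtain
$$
\mathrm Ee^{-tT}=(1+o(1))\exp\Big\{\frac J2\big(\theta-\log(1+\theta)\big)\Big\}+o(1)\longrightarrow e^{t^2/2},
$$
because $J\theta^2/4=t^2/2$ and $J\theta^3\to0$. As $T\ge-\sqrt{J/2}$, Lemma A.1 gives (2.1).

For random $\mathscr A$, choose constants $\delta_n\to0$ with $P(J^{3/2}h>\delta_n)\to0$. We have proved (2.1) along every nonrandom sequence with $J^{3/2}h\le\delta_n$. Hence, for each $x$, $P(T\le x)$ converges uniformly over such matrices. Conditioning on $\mathscr A$ completes the proof. $\blacksquare$

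*Proof of Corollary 2.1.* For every $j$,
$$
a_{jj}=\sum_{k,l}b_{kj}s_{kl}b_{lj}\le C\max_{k,l}|s_{kl}|.\tag{A.2}
$$
Thus $J^{3/2}h=O_p(J^{5/2}/n)=o_p(1)$, and Theorem 2.1 applies. $\blacksquare$

## Appendix B. Proofs for the Wald statistics

*Proof of Theorem 3.1.* Define $H$ like $\hat H$, with $\Gamma$ in place of $\hat\Gamma$, and put $D=H\Xi H'$. Both are $\mathcal F$-measurable. Since $p^3/n\to0$, we have $\|\hat\Gamma-\Gamma\|=o_p(p^{-1/2})$. So $\Gamma'\Gamma$ has Property G, and then so do $\Gamma'\Omega^{-1}\Gamma$, $HH'$ and $D$. The identity $M^{-1}-N^{-1}=M^{-1}(N-M)N^{-1}$, together with (3.3) and $d\le p$, gives
$$
\|\hat H-H\|=o_p(p^{-1/2}),\qquad\|\hat D-D\|+\|\hat D^{-1}-D^{-1}\|=o_p(d^{-1/2}).\tag{B.1}
$$
If only $\|\hat\Xi-\Xi\|=o_p(1)$, the first bound is unchanged and $\hat D$ still has Property G.

Let $\zeta=K'Bv/\sqrt n$. Given $\mathcal F$ it has mean zero and variance $\Xi$, so $\|\zeta\|=O_p(\sqrt p)$ and $\|H\zeta\|=O_p(\sqrt d)$. Moreover $\|K'r\|/\sqrt n\le\|\Omega\|^{1/2}\|r\|=o_p(1)$. Thus
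$$
\sqrt n(\hat\vartheta-\vartheta)=\hat H(\zeta+K'r/\sqrt n)=H\zeta+e,\qquad\|e\|=o_p(1).\tag{B.2}
$$

In case (ii), (B.2) gives $\|\hat\vartheta\|=(1+o_p(1))\|\vartheta\|$. With probability tending to one,
$$
n\hat\vartheta'\hat D^{-1}\hat\vartheta\ge n\|\vartheta\|^2/(2\|\hat D\|).
$$
The claim follows because $\|\hat D\|=O_p(1)$ and $d=o(n\|\vartheta\|^2)$.

In cases (i) and (iii), write $\vartheta=c\nu$, and set $\tau=0$ and $\tau=1$ respectively. Then $\sqrt n\,c=O_p(d^{1/4})$, and (B.1) and (B.2) give
$$
n\hat\vartheta'\hat D^{-1}\hat\vartheta=\zeta'H'D^{-1}H\zeta+2\sqrt n\,c\,\nu'D^{-1}H\zeta+n\vartheta'D^{-1}\vartheta+o_p(\sqrt d).
$$
The third term is $(\tau+o_p(1))\sqrt d$. The second is $O_p(d^{1/4})$, because $\nu'D^{-1}H\zeta$ has conditional mean zero and conditional variance $\nu'D^{-1}\nu=O_p(1)$.

The first term is $v'\mathscr Av$, where $\mathscr A=UU'$ and $U=n^{-1/2}B'KH'D^{-1/2}$. Since $U'U=I_d$, the matrix $\mathscr A$ is an $\mathcal F$-measurable projection of rank $d$. (On the event of vanishing probability where $U$ is undefined, take any fixed such projection.) Furthermore $\mathscr A=B'\mathscr SB$ with $s_{ij}=n^{-1}k_i'H'D^{-1}Hk_j$, so $\max_{i,j}|s_{ij}|=O_p(p/n)$. By (A.2), $d^{3/2}h=O_p(p^{5/2}/n)=o_p(1)$. Theorem 2.1 with $J=d$ now gives
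$$
\mathbb W=\frac{v'\mathscr Av-d}{\sqrt{2d}}+\frac\tau{\sqrt2}+o_p(1)\overset d\longrightarrow N(\tau/\sqrt2,1).\qquad\blacksquare
$$

*Proof of Lemma 4.1.* The spectral norm of a symmetric matrix is at most its largest absolute row sum. This gives the bound on $\bar\Xi-\Xi$, and shows that $\mathcal K=(\kappa_{ij})$ has $\|\mathcal K\|\le\ell$.

For $x\in\mathbb R^n$ write $K_x=\operatorname{diag}(x)K$, so that $\hat\Xi=n^{-1}K_{\hat u}'\mathcal KK_{\hat u}$. Put $\tilde\Xi=n^{-1}K_\epsilon'\mathcal KK_\epsilon$, which has conditional mean $\bar\Xi$. Its $(a,b)$ entry is $n^{-1}v'B'MBv$, with $M=(\kappa_{ij}k_{ia}k_{jb})_{i,j}$. Bounded fourth moments and $\|B\|\le C$ give $\operatorname{Var}(v'B'MBv\mid\mathcal F)\le C\|M\|_F^2$. Summing over $a$ and $b$,
$$
\mathrm E\big(\|\tilde\Xi-\bar\Xi\|_F^2\mid\mathcal F\big)\le Cn^{-2}\sum_{i,j}\kappa_{ij}^2\|k_i\|^2\|k_j\|^2=O_p(\ell p^2/n).\tag{B.3}
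$$
The same calculation with $\mathcal K=I_n$ shows that $\|K_\epsilon\|^2=O_p(n)$.

Next, $\hat u-\epsilon=r-L(\hat\xi-\xi)$. The first equality in (B.2), taken with $R=I$, gives $\|\hat\xi-\xi\|=O_p(\sqrt{p/n})$. Since
$$
\|K_x\|\le\min\Big\{\|x\|\max_i\|k_i\|,\ \|K\|\max_i|x_i|\Big\},
$$
either condition on $L$ in Assumption 4.1 yields $\|K_{\hat u}-K_\epsilon\|=O_p(p)$. Hence
$$
\|\hat\Xi-\tilde\Xi\|\le n^{-1}\ell\,O_p(p\sqrt n+p^2)=O_p(\ell p/\sqrt n).
$$
Together with (B.3), this proves the lemma. $\blacksquare$
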